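# Quadratic Fields of Inscribed Ellipsoids and the Limits of Primal-Dual Second-Order Cone Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua's primal-dual second-order cone approximations algorithm rests on a reversibility property: $s$ lies in the approximating cone of $x$ exactly when $x$ lies in the approximating cone of $s$. We ask which cones allow this. Build the approximations of a regular convex cone $K$ from arbitrary local Euclidean norms whose unit balls are inscribed in $K$. We prove that if the inner approximations are reversible for all radii in some interval, then $K$ is symmetric. No barrier, continuity or invariance is assumed. A single radius suffices when the approximations have uniform quality and depend rationally on the iterates. Both results follow from a new characterization: $K$ is symmetric if and only if each $x\in K$ is the center of an inscribed ellipsoid whose shape matrix is quadratic in $x$ and nonsingular for some $x$. We also show that on the cone over a square, with its logarithmic barrier and a radius close to 1, the algorithm can reach an infeasible subproblem in its first iteration.

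## 1. Introduction

The algorithm of Chua [3] solves a symmetric cone program by alternating between two problems, each over a single second-order cone. The primal iterate $x\in K$ determines a second-order cone inside the dual cone $K^*$, over which the dual problem is solved. The new dual iterate $s$ determines a second-order cone inside $K$, over which the primal problem is solved.

Each subproblem is feasible because the two families of cones describe the same set of pairs $(x,s)$. We call this property *reversibility*. It comes from an identity between primal and dual local norms, due to Nesterov and Todd [11].

The approximating cones make sense for every logarithmically homogeneous, self-concordant barrier, and [3, Section 5] suggests that the algorithm might therefore extend beyond symmetric cones. The most direct route would be to find a barrier with reversible cones. Failing that, one could discard barriers and design the local norms directly, since the algorithm never evaluates a barrier.

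We show that neither route can reproduce the reversibility of [3] on any further cone.

- If arbitrary local norms with inscribed unit balls give inner cones that are reversible for an interval of radii, however short, then $K$ is symmetric (Theorem 6). If the norms come from a barrier, then the barrier is self-scaled (Corollary 7).
- Reversibility at one radius forces symmetry if the cones have uniform quality and rational data (Theorem 8).
- On a nonsymmetric cone, every barrier with parameter at most $\vartheta$ violates the norm identity by at least a positive amount that depends only on $K$ and $\vartheta$ (Corollary 9).

The main work lies in a geometric statement, Theorem 1. The Dikin ellipsoids of a symmetric cone have a shape matrix that is quadratic in the center. We prove that no other regular cone has a field of inscribed ellipsoids of this kind, unless all the ellipsoids are flat. The hypothesis is only an inclusion, so both the automorphisms and the self-duality have to be constructed.

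These theorems concern reversibility, and do not exclude algorithms that manage without it. Losing it can nevertheless be fatal: Proposition 10 gives three-dimensional instances on which the algorithm, with radius close to 1, breaks down.

Section 2 defines the approximations. Section 3 proves the characterization, and Section 4 applies it to the algorithm. Section 5 compares the results with earlier work. Two elementary lemmas are in the Appendix.

## 2. Reversible Second-Order Cone Approximations

Throughout, $\mathbb E$ is a Euclidean space of dimension $n\ge2$ with closed unit ball $\mathbb B$. The cone $K\subset\mathbb E$ is nonempty, open and convex, and its closure contains no line. Its open dual cone is $K^*$. We call $K$ *symmetric* if its linear automorphisms act transitively on it and it is self-dual for some inner product.

### 2.1. Cones from a barrier

Let $f$ be a $\vartheta$-logarithmically homogeneous, self-concordant barrier for $K$ [10], with gradient $g$ and Hessian $H$. Let $g^*$ and $H^*$ be those of the conjugate barrier. For $x\in K$ and $s\in K^*$, define the norms

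$$N_x(u)=\langle u,H(x)^{-1}u\rangle^{1/2},\qquad N_s^*(h)=\langle h,H^*(s)^{-1}h\rangle^{1/2}\tag{1}$$

and the cones

$$C_\alpha(x)=\{u:\langle x,u\rangle>\alpha N_x(u)\},\qquad C^*_\alpha(s)=\{h:\langle h,s\rangle>\alpha N^*_s(h)\}.\tag{2}$$

For $r\in(0,1)$ and $\alpha=\sqrt{\vartheta-r^2}$, these are the cones generated by the local balls of radius $r$ at $-g(x)$ and $-g^*(s)$. They are nonempty and lie in $K^*$ and $K$, respectively [3, Section 2.3]. The local unit ball at $x$ lies in $\operatorname{cl}K$, which is equivalent to

$$N_x(s)\le\langle x,s\rangle\qquad(x\in K,\ s\in K^*).\tag{3}$$

Given a subspace $L$ and vectors $\hat x,\hat s$, one iteration of the algorithm consists of two steps.

1. Replace $s$ by the minimizer of $\langle\hat x,\cdot\rangle$ over $(L^\perp+\hat s)\cap\operatorname{cl}C_\alpha(x)$.
2. Replace $x$ by the minimizer of $\langle\hat s,\cdot\rangle$ over $(L+\hat x)\cap\operatorname{cl}C^*_\alpha(s)$.

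The cones are *reversible at* $\alpha$ if

$$s\in C_\alpha(x)\iff x\in C_\alpha^*(s)\qquad(x\in K,\ s\in K^*).$$

For the standard barrier of a symmetric cone, this follows from the identity $N_x(s)=N_s^*(x)$ of [3, Proposition 5].

### 2.2. Cones without a barrier

A *system of local norms* is any choice of Euclidean norms $N_x$ for $x\in K$, and $N_s^*$ for $s\in K^*$, that satisfies (3). The dependence on $x$ and $s$ is arbitrary. The cones (2) and reversibility are defined as before.

For a single radius we use a definition that mentions no norms. Put $K^*_x=\{s\in K^*:\langle x,s\rangle=1\}$. For each $x\in K$, let $C(x)$ be the cone generated by $c_x+\mathcal E_x$, where $c_x\in K_x^*$ and $\mathcal E_x$ is a relatively open ellipsoid in $x^\perp$ centered at $0$. The family $C$ is *uniform* if there are constants $1<\rho\le\theta$ with

$$c_x+\rho\,\mathcal E_x\subseteq K_x^*\subseteq c_x+\theta\,\mathcal E_x\qquad(x\in K).\tag{4}$$

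Every barrier and every radius $r\in(0,1)$ give a uniform family. Indeed, with $c_x=-g(x)/\vartheta$ we have

$$N_x(s)^2=1/\vartheta+N_x(s-c_x)^2\qquad\text{when }\langle x,s\rangle=1.$$

A radius between $r$ and $1$ then supplies $\rho$, and (3) supplies $\theta$.

## 3. Quadratic Fields of Inscribed Ellipsoids

Let $x\mapsto Q_x$ be a symmetric matrix whose entries are quadratic forms in $x\in\mathbb E$. We call it a *quadratic field of inscribed ellipsoids* for $K$ if

$$Q_x\succeq0\quad\text{and}\quad x+Q_x^{1/2}\mathbb B\subseteq\operatorname{cl}K\qquad(x\in K).$$

It is *nondegenerate* if $Q_x\succ0$ for at least one $x\in K$. Every cone has the degenerate field $Q_x=xx^T$.

In terms of the biquadratic form $Q(x,s)=\langle s,Q_xs\rangle$, the inclusion says that

$$Q(x,s)\le\langle x,s\rangle^2\qquad(x\in K,\ s\in K^*).\tag{5}$$

Since $s$ enters only as a linear functional, the existence of such a field does not depend on the inner product.

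**Theorem 1.** *The cone $K$ has a nondegenerate quadratic field of inscribed ellipsoids if and only if it is symmetric.*

On a symmetric cone, the inverse Hessian of the standard barrier is the quadratic representation of the associated Jordan algebra [4], which is such a field by (3). For the converse, we fix a nondegenerate field $Q$ for the rest of this section.

### 3.1. A basic estimate

Write $h\preceq k$ if $k-h\in\operatorname{cl}K$. For $x\in K$, let

$$|h|_x=\min\{t:-tx\preceq h\preceq tx\},$$

and let $|\cdot|_x^*$ be the dual norm. If $s\in\operatorname{cl}K^*$, then $|s|^*_x=\langle x,s\rangle$.

Let $Q(h,k;s,u)$ be the four-linear form that is symmetric in $h,k$, symmetric in $s,u$, and satisfies $Q(h,h;s,s)=Q(h,s)$.

**Lemma 2.** *There is an absolute constant $\gamma$ such that, for all $x\in K$ and $h,k,s,u\in\mathbb E$,*

$$|Q(h,k;s,u)|\le\gamma\,|h|_x|k|_x|s|_x^*|u|_x^*.\tag{6}$$

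*If $M$ is diagonalizable over $\mathbb R$ and $e^{tM}$ is an automorphism of $K$ for all real $t$, then $Q(e^{tM}h,e^{-tM^T}s)=Q(h,s)$.*

*Proof.* The inscribed ellipsoid is symmetric about $x$, so $|Q_x^{1/2}v|_x\le\|v\|$. Hence $0\le Q(x,s)\le(|s|_x^*)^2$ for every $s\in\mathbb E$.

If $|h|_x<1$, then $x\pm h\in K$ and $x\pm h\preceq2x$, so $0\le Q(x\pm h,s)\le4(|s|^*_x)^2$. The identity

$$Q(h,s)=\tfrac12Q(x+h,s)+\tfrac12Q(x-h,s)-Q(x,s)$$

and scaling give $|Q(h,s)|\le4|h|_x^2(|s|_x^*)^2$ for all $h$. Polarization gives (6).

Now apply (6) at the point $e^{tM}x$. It shows that $t\mapsto Q(e^{tM}h,e^{-tM^T}s)$ is bounded on $\mathbb R$. A bounded finite sum of real exponentials is constant. ∎

### 3.2. Homogeneity

We show that every scalar invariant of the pair $(x,Q)$ is a rational function of $x$ without poles, and is therefore constant.

**Proposition 3.** *The cone $K$ is homogeneous, and $Q_x\succ0$ for all $x\in K$.*

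*Proof.* **Step 1: the boundary polynomial.** The polynomial $\Delta(x)=\det Q_x$ is homogeneous and nonzero. If $x\in\partial K$, some nonzero $u\in\operatorname{cl}K^*$ has $\langle x,u\rangle=0$. By continuity $Q_x\succeq0$ and $Q(x,u)=0$. Thus $\Delta$ vanishes on $\partial K$.

Call a nonempty, relatively open subset of $\partial K$ a *patch*. For any $e\in K$, the boundary is the graph, in the direction $e$, of a continuous function on $e^\perp$. Hence Lemma 11 applies to every patch.

Let $p_1,\dots,p_l$ be the distinct irreducible real factors of $\Delta$ that vanish on some patch. Let $p$ be their product, which is homogeneous. The zero sets of the other factors are nowhere dense in $\partial K$, so $p$ vanishes on all of $\partial K$.

Call $z\in\partial K$ *simple* if $\nabla p(z)\ne0$. Each $p_j$ vanishes on a patch of simple points. To see this, choose $h$ with $\partial_hp_j\not\equiv0$. Then $p_j$ does not divide $\partial_hp$, so by Lemma 11, $\partial_hp$ is nonzero somewhere on a patch where $p_j=0$.

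We call a function of $x\in K$ *tame* if every simple point has a neighborhood $U$ such that the function is defined and bounded on $U\cap K$.

**Step 2: growth of $p$.** Let $z$ be simple, and choose $e\in K$ with $\partial_ep(z)\ne0$. Put $\tau(x)=\max\{t:x-te\in\operatorname{cl}K\}$. Since $p(x-\tau(x)e)=0$, the ratio $|p(x)|/\tau(x)$ is bounded above on bounded subsets of $K$. It is also bounded away from zero near $z$.

If $|h|_x\le1$, then $0\preceq x+h\preceq2x$, and so $\tau(x+h)\le2\tau(x)$. Therefore

$$\max_{|h|_x\le1}\ \frac{|p(x+h)|}{|p(x)|}\quad\text{is tame.}\tag{7}$$

**Step 3: a Liouville principle.** *Suppose that $R=a/p^k$, where $a$ is a polynomial. If $R$ is tame and homogeneous of degree zero, then it is constant.*

Indeed, if $k\ge1$, then $a=Rp^k$ vanishes at all simple points. By Step 1 and Lemma 11, each $p_j$ divides $a$, so one factor $p$ cancels. Repeating this shows that $R$ is a polynomial of degree zero.

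**Step 4: the inverse of $Q_x$.** Define a symmetric matrix $\Gamma_x$ by the finite sum

$$\langle h,\Gamma_xh\rangle=\frac1{p(x)^2}\sum_{k\ge0}\big\langle D^k(\partial_hp)(x),\ Q_x^{\otimes k}D^k(\partial_hp)(x)\big\rangle.\tag{8}$$

Its entries are polynomials divided by $p^2$, and they are homogeneous of degree $-2$.

If $x\in K$ and $\Delta(x)\ne0$, then $\Gamma_x\succ0$. Otherwise $\partial_hp\equiv0$ for some $h\ne0$. Then $p$ would be a nonzero constant on the line $x+\mathbb Rh$, although this line meets $\partial K$.

By John's theorem, there are operators $T_x$ with $\|v\|/\sqrt n\le|T_xv|_x\le\|v\|$. Put

$$\hat Q_x=T_x^{-1}Q_xT_x^{-T},\qquad\hat\Gamma_x=T_x^T\Gamma_xT_x,\qquad\hat p_x(v)=\frac{p(x+T_xv)}{p(x)}.$$

The matrices $\hat Q_x$ are bounded by (6), and the coefficients of $\hat p_x$ are tame by (7). By the chain rule, $\hat\Gamma_x$ is given by (8) with $\hat Q_x$ in place of $Q_x$ and with the derivatives of $\hat p_x$ at $0$. Hence $\hat\Gamma_x$ is tame.

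Step 3 now shows that

$$\Delta(x)\det\Gamma_x=\det\hat Q_x\,\det\hat\Gamma_x$$

is a positive constant. This has two consequences.

(i) The function $1/\Delta$, and hence each entry of $Q_x^{-1}$, is a polynomial divided by a power of $p$.

(ii) The matrix $\hat Q_x^{-1}$ is tame. Equivalently, $\max\{\|Q_x^{-1/2}h\|:|h|_x\le1\}$ is tame.

**Step 5: the automorphisms.** Let $\Omega=\{x\in K:\Delta(x)\ne0\}$. For $x\in\Omega$, define a vector and a biquadratic form by

$$\xi_x=Q_x^{-1/2}x,\qquad Q^x(v,w)=Q(Q_x^{1/2}v,\,Q_x^{-1/2}w).$$

Both are unchanged when $x$ is multiplied by a positive number. Both are tame, by (6), (ii) and the inequality $|Q_x^{1/2}v|_x\le\|v\|$.

Let $\Phi$ be an orthogonally invariant polynomial in a vector and a biquadratic form. By the first fundamental theorem for the orthogonal group [17], $\Phi$ is a linear combination of complete contractions of tensor products of its arguments. In $\Phi(\xi_x,Q^x)$, each contraction of two indices produces $Q_x$, $Q_x^{-1}$ or the identity. By (i) and Step 3, $\Phi(\xi_x,Q^x)$ is constant on $\Omega$.

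Invariant polynomials separate the orbits of a compact group. Thus, for any $x,y\in\Omega$, some orthogonal $U$ carries $(\xi_x,Q^x)$ to $(\xi_y,Q^y)$. The operator $A=Q_y^{1/2}UQ_x^{-1/2}$ maps $x$ to $y$ and belongs to the Lie group

$$G=\{A\in GL(\mathbb E):Q_{Ah}=AQ_hA^T\text{ for all }h\}.$$

So the orbit $Gx$ has interior points. By Baire's theorem, so does the orbit of $x$ under the identity component $G^0$.

Since $\Delta(Ah)=(\det A)^2\Delta(h)$ for $A\in G$, the group $G^0$ preserves each connected component of $\{\Delta\ne0\}$. The set $\Omega$ is a union of such components, because $\Delta=0$ on $\partial K$. It is also dense in $K$. Hence $G^0$ preserves $\operatorname{cl}K$ and $K$. By Lemma 12, it is transitive on $K$. In particular, $\Omega=K$. ∎

### 3.3. Self-duality

We use the following part of Vinberg's structure theory [15]. For a homogeneous cone, one can choose the inner product and an orthogonal decomposition

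$$\mathbb E=\bigoplus_{1\le i\le j\le m}\mathbb E_{ij},\qquad\mathbb E_{ii}=\mathbb Re_i\ne0,$$

with two properties.

- For each $t\in\mathbb R^m_{++}$, the operator $A_t$ that multiplies $\mathbb E_{ij}$ by $t_it_j$ is an automorphism of $K$.
- The vector $e=e_1+\dots+e_m$ lies in $K\cap K^*$.

Each $A_t$ is self-adjoint, so it also preserves $K^*$. By Lemma 2,

$$Q(A_th,A_t^{-1}s)=Q(h,s).\tag{9}$$

Form a graph on $\{1,\dots,m\}$ by joining $i<j$ when $\mathbb E_{ij}\ne0$. For a connected component $I$, let $\Pi_I$ be the orthogonal projection onto $\bigoplus_{i,j\in I}\mathbb E_{ij}$. It is a limit of operators $A_t$, so it maps each of $\operatorname{cl}K$ and $\operatorname{cl}K^*$ into itself. These projections sum to the identity, so $K$ is the direct sum of the cones $\Pi_IK$.

For $s$ in the range of $\Pi_I$, (9) gives $Q(x,s)=Q(\Pi_Ix,s)$. Hence $Q$ restricts to a nondegenerate field for $\Pi_IK$. Half-lines and direct sums of symmetric cones are symmetric. We may therefore assume that the graph is connected and $m\ge2$.

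Call $(x,s)\in\operatorname{cl}K\times\operatorname{cl}K^*$ *complementary* if $\langle x,s\rangle=0$. The proof of the next statement is given at the end of the section.

**Claim 4.** *There is a real number $\lambda$ such that every complementary pair $(x,s)$ satisfies*

$$Q(x,h;s,u)=\lambda\langle x,u\rangle\langle h,s\rangle\qquad\text{for all }h,u\in\mathbb E.\tag{10}$$

**Proposition 5.** *The cone $K$ is self-dual for some inner product.*

*Proof.* For $u\in\mathbb E$, define a symmetric bilinear map $B_u:\mathbb E\times\mathbb E\to\mathbb E$ by

$$\langle B_u(h,k),s\rangle=Q(h,k;s,u)-\lambda\big(\langle h,s\rangle\langle k,u\rangle+\langle k,s\rangle\langle h,u\rangle\big).$$

By Claim 4, each operator $M=B_u(\cdot,k)$ satisfies $\langle Mx,s\rangle=0$ on complementary pairs. Schneider and Vidyasagar [14] proved that if $\langle Mx,s\rangle\ge0$ on complementary pairs, then $e^{tM}$ maps $\operatorname{cl}K$ into itself for $t\ge0$. Applying this to $\pm M$ shows that $e^{tM}$ is an automorphism of $K$ for all real $t$.

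Let $F(x)=\ln\int_{K^*}e^{-\langle x,s\rangle}ds$. By [4, Section I.3], its Hessian is positive definite, $-\nabla F$ maps $K$ onto $K^*$, and $F(Ax)=F(x)-\ln|\det A|$ for every automorphism $A$. Thus $DF(x)[Mx]$ is constant in $x$. Differentiating at $e$ in the direction $h$ gives

$$D^2F(e)[h,B_u(e,k)]=-DF(e)[B_u(h,k)].$$

The right side is symmetric in $h$ and $k$. Hence $M_u=B_u(e,\cdot)$ is self-adjoint for the inner product $D^2F(e)$.

We have $M_ue=Q_eu-2\lambda\langle e,u\rangle e$, and $Q_e$ is invertible. So the vectors $(M_u+t\,\mathrm{Id})e$, with $u\in\mathbb E$ and $t\in\mathbb R$, fill $\mathbb E$. Let $G_1$ be the group generated by the automorphisms $\exp(M_u+t\,\mathrm{Id})$. The orbit $G_1e$ contains a neighborhood of $e$, and Lemma 12 gives $G_1e=K$.

Now take $D^2F(e)$ as the inner product. Then $G_1$ is closed under transposition, and $-\nabla F(e)=e$ by logarithmic homogeneity. Therefore

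$$K^*=\{-\nabla F(Ae):A\in G_1\}=\{A^{-T}e:A\in G_1\}=K.\qquad∎$$

Propositions 3 and 5 give Theorem 1. It remains to prove the claim.

*Proof of Claim 4.* Both sides of (10) are bilinear in $(x,s)$. It therefore suffices to treat complementary pairs in which $x$ and $s$ span extreme rays.

**Each extreme pair has a constant.** Let $h\in K$ and $u\in K^*$, and apply (6) at $z=x+\varepsilon h$. We have

$$|x|_z\le1,\qquad|h|_z\le1/\varepsilon,\qquad|s|_z^*=\varepsilon\langle h,s\rangle,\qquad|u|_z^*=\langle z,u\rangle.$$

Letting $\varepsilon\to0$ yields

$$|Q(x,h;s,u)|\le\gamma\langle x,u\rangle\langle h,s\rangle.$$

For fixed $h$, the vector representing $u\mapsto Q(x,h;s,u)$ thus lies between two multiples of $x$. Since $x$ is extreme, it is itself a multiple of $x$. So $Q(x,h;s,u)=\langle x,u\rangle\langle h,a\rangle$ for some vector $a$, and $|\langle h,a\rangle|\le\gamma\langle h,s\rangle$ on $K$. Since $s$ is extreme, $a$ is a multiple of $s$.

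This proves (10) with a constant that may depend on the pair. Let $Z_\lambda$ be the set of complementary pairs satisfying (10) with a given $\lambda$. It is closed and invariant under positive scaling of either vector. By (9), it is also invariant under $(x,s)\mapsto(A_tx,A_t^{-1}s)$.

**Reduction to the pairs $(e_i,e_j)$.** Write $x_{ij}=x_{ji}$ for the component of $x$ in $\mathbb E_{ij}$. Each $e_i$ is a limit of vectors $A_te$, so it lies in both closed cones.

Suppose that $x\in\operatorname{cl}K$ and $x_{ii}=0$. Let $t_i\to\infty$, keeping the other coordinates of $t$ equal to 1. Then $A_tx/t_i$ tends to $\sum_{k\ne i}x_{ik}$. This limit lies in $\operatorname{cl}K$ and is orthogonal to $e\in K^*$, so it is zero. Thus

$$x_{ii}=0\ \Longrightarrow\ x_{ik}=0\text{ for all }k.\tag{11}$$

The same holds in $\operatorname{cl}K^*$. In particular, each $e_i$ spans an extreme ray of both closed cones.

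For $i\ne j$, let $\lambda_{ij}$ be the constant of the pair $(e_i,e_j)$. Then $Q(e_i,e_j;e_j,e_i)=\lambda_{ij}\|e_i\|^2\|e_j\|^2$, so $\lambda_{ij}=\lambda_{ji}$.

Let $(x,s)\in Z_\lambda$ with $x,s\ne0$, and choose $i$ with $x_{ii}\ne0$. Letting $t_i\to\infty$ and normalizing gives a pair $(e_i,s')\in Z_\lambda$ with $s'\ne0$. Complementarity gives $s'_{ii}=0$, so $s'_{jj}\ne0$ for some $j\ne i$. Letting $t_j\to0$ and normalizing gives $(e_i,e_j)\in Z_\lambda$. Hence $\lambda=\lambda_{ij}$.

**The constants $\lambda_{ij}$ agree.** Let $i,k$ be adjacent in the graph, and let $j\notin\{i,k\}$. Consider the face

$$\{x\in\operatorname{cl}K:x_{ll}=0\text{ for }l\ne i,k\}.$$

It contains the projection of $K$ onto $\mathbb E_{ii}\oplus\mathbb E_{ik}\oplus\mathbb E_{kk}$, because that projection is a limit of operators $A_t$. So the face has an extreme vector $y$ with $y_{ik}\ne0$. By (11), $y_{ii}$ and $y_{kk}$ are nonzero.

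The pair $(y,e_j)$ lies in some $Z_\lambda$. Letting $t_i\to\infty$, and separately $t_k\to\infty$, gives $\lambda_{ij}=\lambda=\lambda_{kj}$.

Thus the constant of an unordered pair is unchanged when one index moves along an edge to a vertex other than the second index. In a connected graph, such moves join all unordered pairs, as one sees by induction after deleting a leaf of a spanning tree. ∎

## 4. Consequences for the Algorithm

### 4.1. An interval of radii

**Theorem 6.** *Let $K$ carry a system of local norms. Suppose that there is a nonempty open interval $J\subset(0,\infty)$ such that, for every $\alpha\in J$, the cones (2) are reversible and $\emptyset\ne C_\alpha(x)\subseteq K^*$ for all $x\in K$. Then $N_x(s)^2$ is a biquadratic form, and $K$ is symmetric.*

*Proof.* On $K\times K^*$, consider the ratios

$$R(x,s)=\frac{\langle x,s\rangle}{N_x(s)},\qquad R^*(x,s)=\frac{\langle x,s\rangle}{N_s^*(x)}.$$

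By reversibility, they are equal whenever one of them lies in $J$.

Fix $x_0\in K$. The function $\langle x_0,s\rangle/N_{x_0}(s)$ is continuous on the connected set $\mathbb E\setminus\{0\}$. It takes negative values, and it exceeds any given $\alpha\in J$ somewhere. So the set where it lies in $J$ is a nonempty open subset of $K^*$. Choose points $s_j$ in this set such that the matrices $s_js_j^T$ form a basis of the symmetric matrices.

Each $R^*(\cdot,s_j)$ is continuous, so it stays in $J$ near $x_0$. For such $x$ we have $N_x(s_j)^2=N^*_{s_j}(x)^2$, which is a quadratic form in $x$. These values determine the form $N_x^2$ linearly. Hence $N_x(s)^2$ agrees with a biquadratic form for all $x$ near $x_0$ and all $s$.

Since $K$ is connected, one form $Q$ serves for all $x\in K$. It is positive definite in $s$, and (3) gives (5). Theorem 1 applies. ∎

**Corollary 7.** *Let $f$ be a logarithmically homogeneous, self-concordant barrier whose cones are reversible for all radii in a nonempty open subinterval of $(0,1)$. Then $K$ is symmetric and $f$ is self-scaled.*

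*Proof.* By Theorem 6, $K$ is the cone of a Euclidean Jordan algebra with identity $e$, and $Q_x=H(x)^{-1}$ is a quadratic field.

Let $M(a)$ denote multiplication by $a$. It is diagonalizable and generates automorphisms of $K$. By Lemma 2, the function $f(e^{tM(a)}x)-f(x)$ has zero Hessian. It is also invariant under scaling of $x$, so it is constant in $x$. Hence $Df(x)[M(a)x]=\ell(a)$, where $\ell=Df(e)$.

Taking the commutator of two such vector fields gives $Df(x)[Yx]=0$ for $Y=[M(a),M(b)]$. Since $Ye=0$, differentiation at $e$ gives $\ell(Yc)=0$ for all $c$. This says that the bilinear form $\ell(a\circ b)$ is associative. On each simple summand it is therefore a multiple of the trace form [4, Proposition III.4.1].

From $f(\exp a)=f(e)+\ell(a)$ we obtain $f(x)=c_0-\sum_jc_j\ln\det x_j$, where the $x_j$ are the components of $x$ in the simple summands. Self-concordance along a primitive idempotent gives $c_j\ge1$. These are the self-scaled barriers [5]. ∎

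### 4.2. A single radius

The next theorem covers reversible families whose coefficients are rational functions of the iterates, with no poles in $K$ or $K^*$. Multiplying by squared denominators makes such coefficients polynomial. In particular, it covers a barrier whose cones are reversible at one radius, provided that $H$ and $H^*$ are rational in this sense.

**Theorem 8.** *Let $C$ be a uniform family. Let $q_1,q_2$ be polynomials on $\mathbb E\times\mathbb E$, where $q_1$ is a quadratic form in $s$ and $q_2$ is a quadratic form in $x$. Suppose that, for all $x\in K$,*

$$C(x)=\{s:\langle x,s\rangle>0,\ q_1(x,s)>0\}=\{s\in K^*:q_2(x,s)>0\}.$$

*Then $K$ is symmetric.*

*Proof.* Every two-dimensional $K$ is symmetric, so let $n\ge3$. Let $\|\cdot\|_{\mathcal E_x}$ be the norm on $x^\perp$ with unit ball $\mathcal E_x$. On the hyperplane $\langle x,s\rangle=1$, the polynomial $q_1(x,\cdot)$ is positive exactly on $c_x+\mathcal E_x$. Restricting it to lines through $c_x$ and homogenizing gives

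$$q_1(x,s)=w(x)\big(\langle x,s\rangle^2-\|s-\langle x,s\rangle c_x\|_{\mathcal E_x}^2\big),\qquad w(x)=q_1(x,c_x)>0.\tag{12}$$

**Reduction to a biquadratic form.** The greatest common divisor of the coefficients of $q_1$, viewed as polynomials in $x$, has no zero in $K$. Choose its sign to be positive on $K$ and divide by it. Since (12) has rank $n\ge3$ in $s$, the resulting $q_1$ is irreducible.

Take $x\in K$ and a nonzero $s\in\partial C(x)$. Then $s\in K^*$ by (4), and near $(x,s)$ the zero set of $q_1$ is a smooth hypersurface. At its points $q_2\le0$, and each is a limit of points where $q_2>0$. So $q_2$ vanishes there, and $q_1$ divides $q_2$ by Lemma 11.

Hence $q_1$ is homogeneous in $x$ of some degree $d\le2$. Fix $s_0\in K^*$. After multiplying by $\langle x,s_0\rangle^{2-d}$, we may assume that $q_1$ is biquadratic. Then $w$ is homogeneous of degree zero.

**The factor $w$ is bounded.** Let $P=\{x\in K:\langle x,s_0\rangle=1\}$, which is a bounded set. On compact subsets of $P$ the points $c_x$ are bounded, and so is $w$. For $x\in P$, put $\delta(x)=\|s_0-c_x\|_{\mathcal E_x}$. We show that $\liminf\delta(x)\ge\rho$ as $x$ tends to any relative boundary point $z$ of $P$.

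Choose a nonzero $u\in\operatorname{cl}K^*$ with $\langle z,u\rangle=0$. Suppose that $\delta(x)\le\rho'<\rho$, and let $\eta=(\rho-\rho')/(2\theta)$. By the outer inclusion in (4), $u/\langle x,u\rangle$ is within $\mathcal E_x$-distance $2\theta$ of $s_0$. The inner inclusion then gives

$$(1+\eta)s_0-\eta\,\frac{u}{\langle x,u\rangle}\in\operatorname{cl}K^*.$$

This fails for $x$ close to $z$, because $\langle x,u\rangle\to0$.

Thus $w(x)=|q_1(x,s_0)|/(\delta(x)^2-1)$ is bounded near the relative boundary of $P$. So $w$ is bounded on $K$.

**The field.** Choose $\mu>\sup w$. By (12), the biquadratic form $\mu\langle x,s\rangle^2-q_1(x,s)$ is positive definite in $s$ for each $x\in K$. By (4), it is at most $\mu(1+\theta^2)\langle x,s\rangle^2$ on $K\times K^*$. A positive multiple of it satisfies (5), and Theorem 1 applies. ∎

### 4.3. A lower bound on the defect

The norm identity cannot even be approached while the barrier parameter stays bounded.

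**Corollary 9.** *Suppose that $K$ is not symmetric. For each $\vartheta$ there is $\delta>0$ such that, for every logarithmically homogeneous, self-concordant barrier with parameter at most $\vartheta$, the norms (1) satisfy*

$$\sup_{x\in K,\ s\in K^*}\left|\ln\frac{N_x(s)}{N^*_s(x)}\right|\ge\delta.$$

*Proof.* Fix $e\in K$. If $N_e(u)<1$, then both vectors $-g(e)\pm u$ lie in the bounded set $\{s\in K^*:\langle e,s\rangle\le2\vartheta\}$. Hence $N_e\ge\eta\|\cdot\|$ for some $\eta>0$ that is independent of the barrier.

Suppose that the supremum tends to zero along a sequence of barriers. By (3) and its dual version, each form $N_x^2$ and each form $(N_s^*)^2$ stays in a compact set. Tychonoff's theorem gives a pointwise cluster point.

The cluster point consists of positive semidefinite forms that satisfy (3), $N_e\ge\eta\|\cdot\|$, and $N_x(s)=N_s^*(x)$ on $K\times K^*$. Interpolation at fixed points $s_j$, as in Theorem 6, shows that $N_x(s)^2$ is biquadratic. Theorem 1 then makes $K$ symmetric, a contradiction. ∎

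This argument gives no explicit value of $\delta$.

### 4.4. Breakdown on the cone over a square

Let

$$\mathbb E=\{z\in\mathbb R^4:z_1+z_2=z_3+z_4\},\qquad K=\mathbb E\cap\mathbb R^4_{++},\qquad f(z)=-\sum_{i=1}^4\ln z_i.$$

**Proposition 10.** *There is $r_0<1$ such that, for every $r\in(r_0,1)$, some strictly feasible primal-dual pair of problems over this cone has the following property. Started at a suitable point of the central path, the algorithm with barrier $f$ and radius $r$ has an infeasible first primal subproblem.*

*Proof.* Products and quotients of vectors are componentwise, and $\mathbf 1$ is the vector of ones. For small $\beta>0$, put $\varepsilon=\beta^{3/2}$ and

$$x=(\varepsilon,2-\varepsilon,1,1),\qquad y=(1,1,1-\beta,1+\beta),\qquad s=-g(y),\qquad v=x/y.$$

Then $H(x)^{-1}s=xu$, where $u$ is the orthogonal projection of $v$ onto the hyperplane with normal $\nu=(\varepsilon,2-\varepsilon,-1,-1)$. Since $\langle v,\nu\rangle/\|\nu\|^2=\frac13+O(\varepsilon)$,

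$$u_1=\tfrac23\varepsilon+O(\varepsilon^2),\qquad(u_2,u_3,u_4)=\left(\tfrac43,\ \tfrac43+\beta,\ \tfrac43-\beta\right)+O(\varepsilon).$$

Let $\alpha=\langle x,s\rangle/N_x(s)$, so that $s\in\partial C_\alpha(x)$. The corresponding radius satisfies

$$r^2=4-\alpha^2=4-\frac{\langle\mathbf 1,u\rangle^2}{\|u\|^2}=1-\varepsilon+O(\beta^2).$$

As $\beta$ ranges over any sufficiently small interval $(0,\beta_0)$, the radius is less than 1 and covers an interval $(r_0,1)$.

Let $W=\operatorname{span}\{x,xu\}$. The plane $W/y$ is spanned by $v$ and $v(u-\frac43\mathbf 1)/\beta$. As $\beta\to0$, these vectors tend to $(0,2,1,1)$ and $(0,0,1,-1)$. The squared distance from $\mathbf 1$ to their span is $4/3$. So for small $\beta$, every $z\in W$ has $\|z/y-\mathbf 1\|>1$. The cone $C_\alpha^*(s)$ is generated by the ball $\|z/y-\mathbf 1\|<r$, and therefore

$$W\cap\operatorname{cl}C^*_\alpha(s)=\{0\}.\tag{13}$$

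It remains to make $s$ the result of the dual step. Put $a=\langle x,s\rangle x-\alpha^2xu\in W$. By the Cauchy–Schwarz inequality for $N_x$, we have $\langle a,s'\rangle\ge0$ for $s'\in\operatorname{cl}C_\alpha(x)$, with equality exactly on the ray of $s$.

Take $\hat x=x$, $\hat s=s$ and $L=\mathbb R(x-ta)$, with $t>0$ small. The dual affine space is

$$\{s':\langle x-ta,s'\rangle=\langle x,s\rangle\}.$$

It contains a positive multiple of $-g(x)$, so $x$ is on the central path. On this space the dual objective equals $\langle x,s\rangle+t\langle a,s'\rangle$. The dual step from $x$ therefore returns $s$.

Finally, $a$ is nonzero and orthogonal to $s$, so it is not parallel to $x$. Hence the line $L+x$ lies in $W$ and misses $0$. By (13), the primal subproblem is infeasible. ∎

## 5. Comparison with Earlier Work

Güler [6] identified the cones that have self-scaled barriers with the symmetric cones, and the barriers are classified in [5]. Hildebrand [7] related Jordan algebras to potentials whose third derivative is parallel for the Hessian metric.

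The closest antecedent of Theorem 1 that we know is due to Casalis [2]. She proved that natural exponential families with a homogeneous quadratic variance function are Wishart families on symmetric cones. A variance function is an inverse Hessian, so Corollary 7 is near to [2, 7].

Those results begin with a potential, whose derivatives supply algebraic identities. Theorem 1 assumes neither a potential nor an identity, and this is what allows Theorems 6 and 8 to cover approximations that come from no barrier. Another characterization without a potential is that of Walsh [16], which assumes an order-reversing bijection that is homogeneous of degree $-1$.

Three ideas in the proof have known relatives. Bakry, Orevkov and Zani [1] locate the boundary of a domain in the determinant of a polynomial co-metric. Prüfer, Tricerri and Vanhecke [12] deduce local homogeneity of a Riemannian manifold from the constancy of its scalar invariants. Quadratic maps such as $B_u$ occur in the theory of Siegel domains [8].

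Beyond symmetric cones, Renegar and Sondjaja [13] use Chua's cones for hyperbolic programming. They obtain the next primal iterate as a convex combination, and so do not need a reversible neighborhood. Myklebust and Tunçel [9] treat general cones with metrics that depend on both iterates. Theorems 6 and 8 show, under their hypotheses, that giving up exact reversibility is unavoidable.

We have not determined whether Theorem 8 remains true when a single uniform reversible family depends on the iterates in an arbitrary, nonrational way.

## References

[1] D. Bakry, S. Orevkov, and M. Zani. Orthogonal polynomials and diffusion operators. *Ann. Fac. Sci. Toulouse Math.*, 30, 2021.

[2] M. Casalis. Les familles exponentielles à variance quadratique homogène sont des lois de Wishart sur un cône symétrique. *C. R. Acad. Sci. Paris Sér. I*, 312:537–540, 1991.

[3] C. B. Chua. The primal-dual second-order cone approximations algorithm for symmetric cone programming. *Found. Comput. Math.*, 7:271–302, 2007.

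[4] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[5] R. A. Hauser and O. Güler. Self-scaled barrier functions on symmetric cones and their classification. *Found. Comput. Math.*, 2:121–143, 2002.

[6] O. Güler. Barrier functions in interior point methods. *Math. Oper. Res.*, 21:860–885, 1996.

[7] R. Hildebrand. Hessian potentials with parallel derivatives. *Results Math.*, 65:399–413, 2014.

[8] W. Kaup, Y. Matsushima, and T. Ochiai. On the automorphisms and equivalences of generalized Siegel domains. *Amer. J. Math.*, 92:475–498, 1970.

[9] T. Myklebust and L. Tunçel. Interior-point algorithms for convex optimization based on primal-dual metrics. arXiv:1411.2129, 2014.

[10] Yu. E. Nesterov and A. S. Nemirovski. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[11] Yu. E. Nesterov and M. J. Todd. Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.*, 8:324–364, 1998.

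[12] F. Prüfer, F. Tricerri, and L. Vanhecke. Curvature invariants, differential operators and local homogeneity. *Trans. Amer. Math. Soc.*, 348:4643–4652, 1996.

[13] J. Renegar and M. Sondjaja. A polynomial-time affine-scaling method for semidefinite and hyperbolic programming. arXiv:1410.6734, 2014.

[14] H. Schneider and M. Vidyasagar. Cross-positive matrices. *SIAM J. Numer. Anal.*, 7:508–519, 1970.

[15] È. B. Vinberg. The theory of convex homogeneous cones. *Trans. Moscow Math. Soc.*, 12:340–403, 1963.

[16] C. Walsh. Gauge-reversing maps on cones, and Hilbert and Thompson isometries. *Geom. Topol.*, 22:55–104, 2018.

[17] H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

## Appendix A. Technical Lemmas

**Lemma 11.** *Let $a,b$ be real polynomials, with $a$ irreducible. If both vanish on the graph of a function defined on a nonempty open subset of a hyperplane, then $a$ divides $b$.*

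*Proof.* Use coordinates $(y,t)$ in which the graph is $t=\varphi(y)$. The polynomial $a$ has positive degree in $t$, since otherwise it would vanish on an open set. Suppose that $a$ does not divide $b$. By Gauss's lemma, they are coprime in $\mathbb R(y)[t]$. Clearing denominators in Bézout's identity gives $ua+vb=c(y)$, with polynomials $u,v$ and a nonzero polynomial $c$. But $c$ vanishes on an open set, a contradiction. ∎

**Lemma 12.** *Let $G$ be a group of linear automorphisms of $K$, and let $x\in K$. If the orbit $Gx$ has an interior point, then $Gx=K$.*

*Proof.* The orbit is open, so it contains $\{z:|z-x|_x<\delta\}$ for some $\delta>0$. By invariance, it contains $\{z:|z-y|_y<\delta\}$ for every $y\in Gx$.

Suppose that $y_k\in Gx$ and $y_k\to z\in K$. Eventually $y_k\succeq z/2$, so $|z-y_k|_{y_k}\le2|z-y_k|_z\to0$. Hence $z\in Gx$. The orbit is thus both open and closed in the connected set $K$. ∎
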